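# THE PERSISTENCE RADIUS OF AN OPTIMAL JORDAN BLOCK

Claude

*Autonomous unpublished manuscript*

**Key words:** eigenvalue optimization, spectral abscissa, Jordan form, sharp minimum, pole placement

**AMS Subject Classification:** Primary: 15A42, 90C31. Secondary: 15A21, 93B55.

**Abstract**

Burke, Lewis and Overton found an affine family of complex $n\times n$ matrices on which the spectral abscissa has a sharp local minimum at a single Jordan block, and proved that small enough perturbations preserve this feature. We determine how small, both for their example and for the best possible one. In any complex affine family, a ball of perturbations over which such a minimizer can be followed continuously has radius at most $33/(n-1)$, in the Frobenius norm and relative to the optimal matrix. The obstruction is topological. For the original example the relative radius has exact order $n^{-3/2}$. Tapering its superdiagonal raises the order to $1/n$, so the universal bound is optimal up to a constant factor.

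## 1 Introduction

The asymptotic growth rate of the system $u'=Xu$ is the *spectral abscissa* $\alpha(X)$, the maximum real part of an eigenvalue of $X$. Minimizing it tends to drive eigenvalues together. Burke, Lewis and Overton [5] gave a family with $n-1$ complex parameters whose optimal matrix is one $n\times n$ Jordan block. They proved that every sufficiently close family has a nearby sharp local minimizer with the same Jordan structure. We ask how large the perturbations in such a theorem can be, if we are free to choose the family.

Critical damping suggests the kind of limit to expect. The oscillator
$$w''+\mu w'+(1+\epsilon)w=0$$
is critically damped when $\mu=2\sqrt{1+\epsilon}$. For complex $\epsilon$, this value can be followed continuously over the disc $|\epsilon|<1$, but over no larger disc centred at $0$. For a general problem of minimizing $\alpha(D+Ax)$, where the optimal matrix $D$ has a single Jordan block, we call the corresponding radius of perturbations of $D$ the *persistence radius* $r(D,A)$. We measure it in the Frobenius norm, the norm used in [5].

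Our main result is that, for an absolute constant $c>0$ and all $n\ge2$,
$$\frac cn\ \le\ \sup_{D,A}\ \frac{r(D,A)}{\|D\|}\ \le\ \frac{33}{n-1}.$$
The upper bound makes no assumption on the number of parameters, on transversality, or on how far the minimizer may move. The lower bound comes from an explicit example, for which we prove all the conclusions of [5, Thm 5.3], allowing perturbations of $A$ as well. We also show that the example of [5] falls short of the optimal order by a factor $\sqrt n$.

The persistence theorem was extended in [6] to general patterns of active eigenvalues, under nondegeneracy conditions. Both papers rest on Arnold's normal form [1] and on the variational analysis of [7], and both concern unspecified small perturbations. Quantitative results exist for related questions: Bovdi, Salim and Sergeichuk [4] estimate a neighbourhood on which Arnold's form is valid, and Demmel [9] bounds from below the distance from a given system to the uncontrollable ones. We know of no earlier determination of the order of the persistence radius, either for the example of [5] or over all families.

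For the upper bound, we show that persistence forces every small loop of single-block matrices through $D$ to be contractible. Conjugation along a rank-one idempotent always produces a noncontractible loop, and a growth estimate for the resolvent shows that one of these loops is small. For the lower bound, we replace the Jordan matrix by a truncated creation operator and prove a pole placement estimate with constants independent of the dimension.

## 2 The tapered example

Throughout, $n\ge2$ and $\mathbf M^n$ is the space of complex $n\times n$ matrices, with real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the induced norm of a linear map $A:\mathbf C^k\to\mathbf M^n$. All such maps are complex-linear. The spectral norm is $\|\cdot\|_{\rm op}$.

The matrices with exactly one Jordan block form the *Jordan manifold* $\mathcal M$, a complex submanifold of $\mathbf M^n$ of codimension $n-1$ [5, Thm 3.1]. A point $\bar x$ is a *sharp* local minimizer of a function $f$ if, for some $\gamma>0$, we have $f(x)\ge f(\bar x)+\gamma\|x-\bar x\|$ near $\bar x$.

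Let $J$ have ones on the superdiagonal and zeros elsewhere. The family studied in [5] is $J+A_0x$, where
$$A_0x=(-x_1,x_1,x_2,\ldots,x_{n-1})^Te_1^T\qquad(x\in\mathbf C^{n-1}).\tag{2.1}$$
We keep $A_0$ and replace $J$ by
$$W=\begin{pmatrix}0&w_1&&\\&0&\ddots&\\&&\ddots&w_{n-1}\\&&&0\end{pmatrix},\qquad w_j=\sqrt{\frac{n-j}{n-1}}.$$
Note that $w_1=\|W\|_{\rm op}=1$ and $\|W\|^2=n/2$.

**Proposition 2.2** *The function $\alpha(W+A_0x)$ has a strict global minimum at $x=0$.*

**Proof** If $S=\operatorname{Diag}(1,w_1,w_1w_2,\ldots)$, then $S(W+A_0x)S^{-1}=J+A_0\tilde x$, where $\tilde x_j=w_1\cdots w_jx_j$. By [5, Thm 2.1], $\alpha(J+A_0\tilde x)>0$ whenever $\tilde x\neq0$. ∎

The two examples are therefore similar. The similarity is far from unitary, however, and they respond differently to perturbation.

**Definition 2.3** A *Jordan problem* is a pair $(D,A)$, with $D\in\mathcal M$ and $A:\mathbf C^k\to\mathbf M^n$ linear, such that $0$ is a sharp local minimizer of $\alpha(D+Ax)$. Its *persistence radius* $r(D,A)$ is the supremum of those $r>0$ for which there is a continuous map
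$$\bar x:\{E\in\mathbf M^n:\|E\|<r\}\to\mathbf C^k,\qquad \bar x(0)=0,$$
such that $D+E+A\bar x(E)\in\mathcal M$ and $\bar x(E)$ is a sharp local minimizer of $\alpha(D+E+Ax)$. If there is no such $r$, the radius is $0$.

Every Jordan problem has $k\le n-1$. Otherwise the analytic set $\{x:D+Ax\in\mathcal M\}$ would have positive dimension at $0$. On this set the abscissa equals $\operatorname{Re}\operatorname{tr}(D+Ax)/n$, which has no strict local minimum at $0$, by the maximum principle.

## 3 Loops in the Jordan manifold

In this section and the next we fix a Jordan problem $(D,A)$, and write
$$N=D-\frac{\operatorname{tr}D}{n}I,\qquad \nu=\|N^{n-1}\|^{1/(n-1)}.$$
Thus $N$ is similar to $J$, and $\nu>0$.

**Lemma 3.1 (Small paths)** *Let $X:[0,1]\to\mathbf M^n$ be continuous, with $X(0)=D$ and $\|X(t)-D\|<r(D,A)$ for all $t$. If $X(t)\in\mathcal M$ for all $t<1$, then $X(1)\in\mathcal M$. If also $X(1)=D$, then the loop $X$ is contractible in $\mathcal M$.*

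**Proof** Choose $\bar x$ as in Definition 2.3, on a ball $\Omega$ containing every $X(t)-D$. Define $\Theta:\mathcal M\times\mathbf C^k\to\mathbf M^n$ and $s:\Omega\to\mathcal M\times\mathbf C^k$ by
$$\Theta(Y,x)=Y-Ax-D,\qquad s(E)=(D+E+A\bar x(E),\ \bar x(E)).$$
Since $\Theta\circ s$ is the identity, $s$ is a continuous injection into a manifold of complex dimension at most $n^2$. By invariance of domain, $k=n-1$ and $s(\Omega)$ is open. It is also closed in $\Theta^{-1}(\Omega)$, being the fixed point set of $s\circ\Theta$.

The path $(X(t),0)$, for $t<1$, lies in $\Theta^{-1}(\Omega)$ and starts at $s(0)$, so it stays in $s(\Omega)$. Hence $\bar x(X(t)-D)=0$ for $t<1$, and by continuity for $t=1$. This gives $X(1)\in\mathcal M$. When $X(1)=D$, the first component of $s(\lambda(X(t)-D))$, for $0\le\lambda\le1$, contracts the loop. ∎

The theorem in [5] asserts uniqueness rather than continuity, but uniqueness is the stronger requirement. Suppose $k=n-1$, and that for each $E$ in an open ball $\Omega$ about $0$, exactly one $x$ in a fixed open neighbourhood $U$ of $0$ satisfies $D+E+Ax\in\mathcal M$. Then $\Theta$ maps $\Theta^{-1}(\Omega)\cap(\mathcal M\times U)$ bijectively onto $\Omega$, and its inverse is continuous by invariance of domain. Our upper bounds therefore apply to that formulation too.

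**Lemma 3.2 (Noncontractible loops)** *Let $Q$ be an idempotent of rank one, and set $S(t)=I+(e^{2\pi it}-1)Q$. The loop $S(t)DS(t)^{-1}$, $0\le t\le1$, is not contractible in $\mathcal M$.*

**Proof** Otherwise, subtracting the eigenvalue throughout the contraction shows that $S(t)NS(t)^{-1}$ is contractible in the similarity orbit of $N$. The map $S\mapsto SNS^{-1}$ is a fibre bundle from $GL_n$ onto this orbit. By homotopy lifting, $S(t)$ is homotopic in $GL_n$ to a loop of matrices commuting with $N$.

A matrix $C$ commuting with $N$ is a polynomial in $N$, so $\det C=(\operatorname{tr}C/n)^n$. The winding number of $\det S(t)$ must therefore be divisible by $n$. But $\det S(t)=e^{2\pi it}$. ∎

**Proposition 3.3 (Two obstructions)**

*(a) $r(D,A)\le\nu\le\|D\|/\sqrt{n-1}$.*

*(b) Let $Z=zI-N$, where $z\in\mathbf C$. If a rank-one idempotent $Q$ satisfies $QZQ=0$, then*
$$r(D,A)\le2\|QZ\|+2\|ZQ\|.$$

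**Proof** (a) After a unitary similarity, $N$ is strictly upper triangular. The only nonzero entry of $N^{n-1}$ is then the product of the superdiagonal entries of $N$, so $\nu$ is the geometric mean of their moduli. Hence $(n-1)\nu^2\le\|N\|^2\le\|D\|^2$. Shrinking the smallest of these entries to zero gives a path that stays within distance $\nu$ of $D$ and leaves $\mathcal M$ exactly at its endpoint. Now apply Lemma 3.1.

(b) With $S(t)$ as in Lemma 3.2, the condition $QZQ=0$ gives
$$D-S(t)DS(t)^{-1}=(e^{2\pi it}-1)QZ+(e^{-2\pi it}-1)ZQ.$$
The bound follows from the two lemmas. ∎

The second obstruction can be much stronger than the first.

**Example 3.4** Let $D=J$, so that $\nu=1$. The real unit vector $p$ with entries proportional to $\sin(j\pi/(n+1))$ is an eigenvector of $(J+J^T)/2$, with eigenvalue $z=\cos(\pi/(n+1))$. Thus $p^TJp=z$, and $Q=pp^T$ satisfies $QZQ=0$. Moreover
$$\|ZQ\|^2=\|Jp\|^2-z^2\le1-z^2,$$
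and likewise for $QZ$. Every Jordan problem $(J,A)$ therefore satisfies
$$r(J,A)\le\frac{4\pi}{n+1}.$$

## 4 The universal bound

For general $D$ we construct idempotents, not necessarily Hermitian, from the resolvent. We use the following result of Bhatia and Šemrl [3].

**Theorem 4.1 (Orthogonality)** *Suppose $Y,R\in\mathbf M^n$ satisfy $\|Y+\lambda R\|_{\rm op}\ge\|Y\|_{\rm op}$ for all $\lambda\in\mathbf C$. Then some unit vector $p$ satisfies $\|Yp\|=\|Y\|_{\rm op}$ and $(Yp)^*Rp=0$.*

The adjugate of $zI-N$ is
$$P(z)=\sum_{j=0}^{n-1}z^{n-1-j}N^j,$$
and it is nonzero for every $z$. A large persistence radius forces its direction to vary slowly.

**Lemma 4.2** *If $r=r(D,A)>0$, then for all $z\in\mathbf C$,*
$$\min_{\lambda\in\mathbf C}\|P'(z)-\lambda P(z)\|_{\rm op}\le\frac4r\|P(z)\|_{\rm op}.$$

**Proof** By continuity we may assume $z\ne0$. Put $Z=zI-N$ and $R=Z^{-1}$. Since $P=z^nR$, it suffices to prove the inequality with $R$ in place of $P$.

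Choose $\lambda$ to minimize the spectral norm of $Y=R'-\lambda R=-R^2-\lambda R$. We may assume $Y\ne0$. Take $p$ from Theorem 4.1 and set $q=Yp/\|Yp\|$. Then $q^*Rp=0$ and $|q^*R^2p|=\|Y\|_{\rm op}$. Consequently
$$Q=\frac{Rp\,q^*R}{q^*R^2p}$$
is a rank-one idempotent with $QZQ=0$. Both $\|QZ\|$ and $\|ZQ\|$ are at most $\|R\|_{\rm op}/\|Y\|_{\rm op}$, so Proposition 3.3(b) gives $r\le4\|R\|_{\rm op}/\|Y\|_{\rm op}$. ∎

On the other hand, $\|P(z)\|_{\rm op}$ grows at least like $|z|^{n-1}$. We compare these two facts by adapting the classical observation that a holomorphic curve with bounded spherical derivative has order at most two.

**Theorem 4.3 (Universal bound)** *Every Jordan problem satisfies*
$$r(D,A)\ \le\ \frac{33\,\nu}{\sqrt{n-1}}\ \le\ \frac{33\,\|D\|}{n-1}.$$

**Proof** The second inequality is contained in Proposition 3.3(a). For the first, rescale so that $\nu=1$. We may assume $r=r(D,A)>0$, and we know $r\le1$. Put $\kappa=4/r$ and $h=r/16$. The continuous function $u(z)=\log\|P(z)\|_{\rm op}$ satisfies
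$$u(0)=0,\qquad u(z)\ge(n-1)\log|z|,$$
because $N^{n-1}$ has rank one and $z^{n-1}$ is an eigenvalue of $P(z)$.

We first claim that, for every $z_0\in\mathbf C$,
$$\frac1{2\pi}\int_0^{2\pi}u(z_0+he^{i\theta})\,d\theta\le u(z_0)+\log2.\tag{4.4}$$
Choose unit vectors $p,q$ such that the polynomial $f(z)=q^*P(z)p$ has $f(z_0)=\|P(z_0)\|_{\rm op}$. Away from the zeros of $f$, let $G=P/f$. By Lemma 4.2, at each such point we can write
$$G'=\lambda G+Y,\qquad\|Y\|_{\rm op}\le\kappa\|G\|_{\rm op}.$$
Since $q^*Gp$ is identically $1$, we have $\lambda=-q^*Yp$. Hence, up to the first zero of $f$ on a ray from $z_0$, the locally Lipschitz function $y(t)=\|G(z_0+te^{i\theta})\|_{\rm op}$ satisfies $y(0)=1$ and $y'\le\kappa y(1+y)$ almost everywhere. For $t\le h$, integration gives
$$\frac{y}{1+y}\le\frac{e^{\kappa t}}2\le\frac{e^{1/4}}2<\frac23,$$
so $y<2$. As $P$ never vanishes, $f$ can have no zero in the disc $|z-z_0|\le h$. On this disc $\log|f|$ is harmonic and $u\le\log|f|+\log2$, which proves (4.4).

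Now let $z_0$ minimize $u(z)-(n-1)|z|^2/6$ over $|z|\le2$. This function vanishes at $0$. It is positive for $3/2\le|z|\le2$, because the concave function $\log t-t^2/6$ is positive at $t=3/2$ and $t=2$. Thus $|z_0|<3/2$, and the circle in (4.4) lies in $|z|\le2$. The mean of $|z|^2$ on that circle is $|z_0|^2+h^2$, so minimality gives
$$\frac1{2\pi}\int_0^{2\pi}u(z_0+he^{i\theta})\,d\theta\ge u(z_0)+\frac{(n-1)h^2}6.$$
Comparing with (4.4), we obtain $r\sqrt{n-1}\le16\sqrt{6\log2}<33$. ∎

## 5 Pole placement

We prove the lower bounds for the two examples together. From now on,
$$(D,\sigma)=(W,\ n^{-1/2})\qquad\text{or}\qquad(D,\sigma)=(J,\ n^{-1}).\tag{5.1}$$
We write $m=n-1$, and in the second case we set every $w_j$ equal to $1$. The goal of this section is to show that, when $\|F\|/\sigma$ is small, a small change in the first column of $D+F$ makes it nilpotent.

Let $\Pi$ be the $n\times m$ matrix with columns $e_2,\ldots,e_n$. For $F\in\mathbf M^n$, define a linear map $T_F$ from $\mathbf C^n$ to the polynomials of degree less than $n$ by
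$$(T_Fy)(z)=\det\big[\,y,\ (zI-D-F)\Pi\,\big].$$
(A related bordering technique is applied to perturbed Jordan matrices in [8].) Linearity of the determinant in the first column gives
$$\det(zI-D-F-ye_1^T)=\det(zI-D-F)-(T_Fy)(z).$$
Suppose $T_F$ is invertible. Then there is exactly one vector $g(F)$ for which
$$N_F=D+F+g(F)e_1^T$$
is nilpotent. By Cramer's rule,
$$(T_Fy)(z)=e_1^T\operatorname{adj}(zI-N_F)\,y=\sum_{j=0}^{n-1}z^{n-1-j}\,e_1^TN_F^jy.\tag{5.2}$$
In particular $N_F^{n-1}\ne0$, so $N_F\in\mathcal M$. Define
$$a(F)=T_F^{-1}z^{n-1},\qquad b(F)=T_F^{-1}z^{n-2}.$$
Equation (5.2) shows that $e_1^Ta(F)=1$ and $T_FN_Fa(F)=0$. Hence $N_Fa(F)=0$, that is, $g(F)=-(D+F)a(F)$.

At $F=0$ we have $T_0y=v(z)y$, where the row vector $v(z)$ has entries
$$v_j(z)=w_1\cdots w_{j-1}z^{n-j}.$$
Thus $a(0)=e_1$ and $b(0)=e_2$. The polynomials $v_1,\ldots,v_n$ are orthonormal with respect to a rotation-invariant measure $\mu$. For $J$ this is the uniform probability measure on the unit circle. For $W$ it has density
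$$\frac{m^{m+1}}{\pi\,m!}\,e^{-m|z|^2}$$
with respect to area, since then $\int|z|^{2(n-j)}d\mu=(n-j)!\,m^{j-1}/m!=(w_1\cdots w_{j-1})^{-2}$.

The pencil $L(z)=(zI-D)\Pi$ has full column rank for every $z$. The reason for the choice of weights in $W$ is the next lemma, whose proof uses Bargmann's representation of the creation operator [2].

**Lemma 5.3 (Tapered pencil)** *Let $D=W$ and $z\in\mathbf C$.*

*(a) The singular values $s_1\le\cdots\le s_m$ of $L(z)$ satisfy $s_j^2\ge j/m$.*

*(b) Every $y\in\mathbf C^n$ with $y_1=0$ satisfies*
$$|z|\max_j|y_j|^2\le2\,\|y\|\,\|(zI-W)y\|.$$

**Proof** Let $y_1=0$. Put $\zeta=\sqrt m\,z$, and let $f_l=y_{n-l}$ for $0\le l\le n-2$ and $f_l=0$ for all other integers $l$. For $l\ge0$ define
$$f_l^+=\sqrt l\,f_{l-1}-\zeta f_l,\qquad f_l^-=\sqrt{l+1}\,f_{l+1}-\bar\zeta f_l.$$
Then $\|f\|=\|y\|$ and $\|f^+\|=\sqrt m\,\|(zI-W)y\|$.

(a) The functions $t^l/\sqrt{l!}$ are orthonormal for the density $e^{-|t|^2}/\pi$ on $\mathbf C$. If $\varphi$ has coefficients $f_l$ in this basis, then $(t-\zeta)\varphi(t)$ has coefficients $f_l^+$. Let $\tilde f_l$ be the coefficients of the entire function $\varphi(t+\zeta)e^{-\bar\zeta t-|\zeta|^2/2}$. Translating the variable of integration gives
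$$\|f\|^2=\sum_l|\tilde f_l|^2,\qquad\|f^+\|^2=\sum_l(l+1)|\tilde f_l|^2.$$
Hence $\|f^+\|^2\ge j\|f\|^2$ on the subspace, of codimension at most $j-1$, where $\tilde f_l=0$ for all $l<j-1$. The Courant–Fischer theorem gives (a).

(b) Expanding the squares shows $\|f^+\|^2=\|f^-\|^2+\|f\|^2$. Also, with $f^-_{-1}=0$,
$$\overline{f_l}\,f_l^+-f_{l-1}\overline{f^-_{l-1}}=\zeta\,(|f_{l-1}|^2-|f_l|^2).$$
Summing from $0$ to $l$ yields $|\zeta||f_l|^2\le\|f\|(\|f^+\|+\|f^-\|)\le2\|f\|\|f^+\|$. ∎

Let $K(z)=\Pi L(z)^\dagger$, where the dagger denotes the Moore–Penrose inverse. For $W$, part (a) bounds $\|K(z)\|$ only by a multiple of $\sqrt{n\log n}$. We avoid losing the logarithm by averaging over circles and summing moments, as in the proof of Trudinger's inequality [11].

**Lemma 5.4 (Exponential integrability)** *In both cases (5.1), $\|K(z)\|_{\rm op}\le1/\sigma$ on the support of $\mu$. If $\|F\|\le\sigma/50$, then*
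$$\int|v_j(z)|^2\,e^{2|\operatorname{tr}FK(z)|}\,d\mu(z)\le30\qquad(j=1,2).$$

**Proof** Write $\epsilon=1/50$. First let $D=J$ and $|z|=1$. The tridiagonal matrix $L(z)^*L(z)$ has eigenvalues $4\sin^2(j\pi/(2n))\ge(2j/n)^2$, for $1\le j\le m$. Hence $\|K(z)\|\le n$ and $|\operatorname{tr}FK(z)|\le\epsilon$, and both claims follow.

Now let $D=W$. The first claim follows from Lemma 5.3(a). Fix $\rho=|z|>0$. Split the singular value decomposition of $K(z)$ as $\sum_{l\ge0}K_l(z)$, where $K_l$ contains the terms with
$$2^l\le\sqrt m\,s_j<2^{l+1}.$$
By Lemma 5.3(a) there are at most $4^{l+1}$ such terms, so $\|K_l\|^2\le4m$.

Each column $y$ of $K_l$ has $y_1=0$ and $\|(zI-W)y\|\le2^{l+1}\|y\|/\sqrt m$. By Lemma 5.3(b),
$$\max_j|y_j|^2\le\beta_l\|y\|^2,\qquad\text{where }\ \beta_l=\frac{2^{l+2}}{\rho\sqrt m}.$$
A diagonal of $K_l$ (main or otherwise) meets each column at most once, so its squared Euclidean norm is at most $4m\beta_l$. Furthermore $s_m\le1+\rho$, so $K_l=0$ unless $\beta_l\le4+4/\rho$.

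The unitary matrix $V=\operatorname{Diag}(e^{i\theta},\ldots,e^{in\theta})$ preserves the range of $\Pi$ and satisfies $\rho e^{i\theta}I-W=e^{i\theta}V(\rho I-W)V^*$. Therefore
$$K_l(\rho e^{i\theta})=e^{-i\theta}VK_l(\rho)V^*.$$
Each Fourier coefficient of $h_l(\theta)=\operatorname{tr}FK_l(\rho e^{i\theta})$ thus pairs one diagonal of $F$ with one diagonal of $K_l(\rho)$, and distinct coefficients use distinct diagonals. With norms taken in the normalized measure on the circle, the Cauchy–Schwarz inequality and Parseval's identity give
$$\|h_l\|_{L^\infty}\le2\epsilon,\qquad\|h_l\|_{L^2}^2\le(2\epsilon)^2\beta_l.$$
Hence $\|h_l\|_{L^p}\le2\epsilon\beta_l^{1/p}$ for $p\ge2$. Summing a geometric series and using $1-2^{-1/p}\ge1/(2p)$, we find that $h=\sum_lh_l$ satisfies
$$\|h\|_{L^p}^p\le(4+4/\rho)(4\epsilon p)^p.$$
Since $e^t\le2\cosh t$ and $p^p\le e^pp!$, it follows that
$$\frac1{2\pi}\int_0^{2\pi}e^{2|h(\theta)|}d\theta\le8\Big(1+\frac1\rho\Big)\sum_{p=0,2,4,\ldots}(8e\epsilon)^p\le10\Big(1+\frac1\rho\Big).$$

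Finally, $|v_j|^2d\mu$ is a rotation-invariant probability measure, under which $1/|z|$ has mean
$$\sqrt m\ \frac{\Gamma(n-j+1/2)}{\Gamma(n-j+1)}.$$
For $j=1,2$ this is at most $2$: it equals $\sqrt\pi$ if $n=j=2$, and otherwise is at most $\sqrt{m/(n-j)}$, by log-convexity of $\Gamma$. Integrating over $\rho$ completes the proof. ∎

**Theorem 5.5 (Pole placement)** *In both cases (5.1), if $\|F\|\le\sigma/50$, then $T_F$ is invertible and*
$$\|g(F)\|\le700\,\|F\|/\sigma,\qquad\|b(F)-e_2\|\le700\,\|F\|/\sigma.$$

**Proof** Again let $\epsilon=1/50$. On the support of $\mu$ we have $\|FK\|\le\epsilon$, so $\Delta=\det(I-FK)$ does not vanish there. Since $KL=\Pi$, we have $(zI-D-F)\Pi=(I-FK)L$, and hence
$$\frac{T_Fy}{\Delta}=v(I-FK)^{-1}y=vy+vF\,K(I-FK)^{-1}y.$$
Orthonormality gives $\int|vy|^2d\mu=\|y\|^2$ and $\int\|vF\|^2d\mu=\|F\|^2$. Therefore
$$\Big\|\frac{T_Fy}\Delta\Big\|_{L^2(\mu)}\ge\Big(1-\frac\epsilon{1-\epsilon}\Big)\|y\|\ge\frac{\|y\|}2,\tag{5.6}$$
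so $T_F$ is invertible.

The series $-\log\Delta=\sum_{l\ge1}\operatorname{tr}\big((FK)^l\big)/l$ shows that $|\Delta|^{-1}\le\exp(|\operatorname{tr}FK|+\epsilon^2)$. By Lemma 5.4, $\|v_j/\Delta\|_{L^2(\mu)}\le6$ for $j=1,2$. Since $v_1=z^{n-1}$ and $v_2=z^{n-2}$, inequality (5.6) gives
$$\|a(F)\|\le12,\qquad\|b(F)\|\le12.$$
The maps $a-e_1$ and $b-e_2$ are thus holomorphic and bounded by $13$ on the ball of radius $\sigma/50$, and they vanish at its centre. By the Schwarz lemma, each has norm at most $650\|F\|/\sigma$. Since $De_1=0$, the identity $g(F)=-D(a(F)-e_1)-Fa(F)$ gives the bound on $g$. ∎

## 6 Perturbation

To certify minimality we use the argument of [5, Example 4.5], in a form invariant under similarity.

**Lemma 6.1 (Sharpness test)** *Let $X=N+\delta I\in\mathcal M$ with $N$ nilpotent, and let $A:\mathbf C^{n-1}\to\mathbf M^n$ be linear. Suppose the map*
$$\Lambda y=\big(\operatorname{tr}(N^jAy)\big)_{j=1}^{n-1}$$
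*is invertible, and that $\hat y=\Lambda^{-1}e_1$ satisfies $\operatorname{Re}\operatorname{tr}A\hat y<0$. Then $0$ is a sharp local minimizer of $\alpha(X+Ay)$.*

**Proof** After a shift and a similarity we may assume $X=J$. Burke and Overton [7] (see [5, Thm 4.1]) proved that $\alpha$ is subdifferentially regular at $J$, and that its subgradients there are the matrices
$$\frac1nI+H_\theta,\qquad H_\theta=\sum_{j=1}^{n-1}\theta_j(J^j)^*,\qquad\operatorname{Re}\theta_1\ge0.$$
The horizon subgradients are the corresponding matrices $H_\theta$. Since $A^*H_\theta=\Lambda^*\theta$, no nonzero horizon subgradient lies in the kernel of $A^*$. Under this condition, the chain rule ([10, Thm 10.6], [5, Lemma 4.4]) identifies the regular subdifferential of the composite function at $0$ as
$$A^*\partial\alpha(J)=\{\xi:\langle\xi,\hat y\rangle\ge\operatorname{Re}\operatorname{tr}(A\hat y)/n\}.$$
This half-space has $0$ in its interior, which is equivalent to sharpness [5, Prop 4.3]. ∎

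**Theorem 6.2 (Perturbation)** *There is an absolute constant $\eta>0$ with the following property. Let $(D,\sigma)$ be either pair in (5.1), and let*
$$U=\{x\in\mathbf C^{n-1}:\ |x_1|<\eta^2\sigma\sqrt n,\ \ \|x\|<\eta\}.$$
*If $\|E\|\le\eta^3\sigma$ and $\|A-A_0\|\le\eta^3\sigma$, then exactly one $\bar x\in U$ satisfies $D+E+A\bar x\in\mathcal M$. This point depends continuously on $(E,A)$ and is a sharp local minimizer of $\alpha(D+E+Ax)$.*

**Proof** All constants implied by $O(\cdot)$ are absolute, and we choose $\eta\le1/10$ small in terms of them. Put $\tau=\sigma\sqrt n$, so that $\sigma\le\tau\le1$, and let $B=A-A_0$. For $x\in U$ define
$$G(x)=E+Bx,\qquad\delta(x)=\frac{\operatorname{tr}G(x)-x_1}n,\qquad F(x)=G(x)-\delta(x)I.$$
Then $\|G\|\le2\eta^3\sigma$. Since $F$ is the traceless part of $G$ plus $(x_1/n)I$,
$$\|F\|\le\|G\|+|x_1|/\sqrt n\le2\eta^2\sigma.$$
Theorem 5.5 therefore applies, and $g=g(F(x))$ has norm $O(\eta^2)$. From $\operatorname{tr}N_F=0$ we get $g_1=-x_1$. In terms of the holomorphic map $\Psi(x)=(g_2,\ldots,g_n)^T$, definition (2.1) gives
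$$D+E+Ax=N_{F(x)}+\delta(x)I+\begin{pmatrix}0\\x-\Psi(x)\end{pmatrix}e_1^T.\tag{6.3}$$
The mean of the eigenvalues of this matrix is $\delta(x)$. By the uniqueness of $g(F)$, the matrix lies in $\mathcal M$ if and only if $x=\Psi(x)$.

The first component of $\Psi$ needs a finer estimate. Expanding $\operatorname{tr}N_F^2=0$, and using $e_1^TD=e_2^T$ and $\operatorname{tr}D=\operatorname{tr}D^2=0$, we find
$$g_2=-\operatorname{tr}DG-\tfrac12\operatorname{tr}F^2-e_1^TFg-\tfrac12x_1^2.$$
As $\|D\|\le\sqrt n$, each term is $O(\eta^3\tau)$. Now $U$ is the open unit ball of the norm
$$\|x\|_U=\max\Big\{\frac{|x_1|}{\eta^2\tau},\ \frac{\|x\|}\eta\Big\},$$
and we have shown that $\|\Psi(x)\|_U=O(\eta)$ on $U$. By Cauchy's estimate, the induced norm of $\Psi'(x)$ is $O(\eta)$ whenever $\|x\|_U\le1/2$. For small $\eta$, this closed ball contains $\Psi(U)$, and $\Psi$ is a contraction on it, uniformly in $(E,A)$. So $\Psi$ has exactly one fixed point $\bar x$ in $U$, and it depends continuously on $(E,A)$.

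It remains to check the hypotheses of Lemma 6.1. Write $F=F(\bar x)$, $N=N_F$ and $\Psi'=\Psi'(\bar x)$. Since $\operatorname{tr}N_{F(x)}^{j+1}$ vanishes identically in $x$, and $\operatorname{tr}N^j=0$, differentiating (6.3) gives
$$\operatorname{tr}(N^jAy)=e_1^TN^j\begin{pmatrix}0\\y-\Psi'y\end{pmatrix}\qquad(1\le j\le n-1).$$
Compare this with (5.2). Because $T_F$ and $I-\Psi'$ are invertible, so is $\Lambda$, and
$$(I-\Psi')\hat y=\hat b,$$
where $\hat b$ is $b(F)$ with its first entry, which is zero, deleted.

Theorem 5.5 gives $\|\hat b-e_1\|=O(\eta^2)$, so $\|\hat b\|_U=O(1/(\eta^2\tau))$. The bound on $\Psi'$ then yields $\|\hat y-\hat b\|_U=O(1/(\eta\tau))$. In particular,
$$\hat y_1=1+O(\eta),\qquad\|\hat y\|=O(1/\tau).$$
Thus $|\operatorname{tr}B\hat y|\le\eta^3\tau\|\hat y\|=O(\eta^3)$, and
$$\operatorname{tr}A\hat y=-\hat y_1+\operatorname{tr}B\hat y=-1+O(\eta).$$
For small $\eta$ this has negative real part, so Lemma 6.1 applies. ∎

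**Theorem 6.4 (Optimal persistence radius)** *There is an absolute constant $c>0$ such that, for every $n\ge2$,*
$$\frac cn\ \le\ \frac{r(W,A_0)}{\|W\|}\ \le\ \sup_{(D,A)}\frac{r(D,A)}{\|D\|}\ \le\ \frac{33}{n-1},$$
*where the supremum is over all Jordan problems in $\mathbf M^n$. The example of [5] satisfies*
$$\frac{c}{n\sqrt{n-1}}\ \le\ \frac{r(J,A_0)}{\|J\|}\ \le\ \frac{4\pi}{(n+1)\sqrt{n-1}}.$$

**Proof** Take $c=\eta^3$ and $A=A_0$ in Theorem 6.2. By uniqueness, $\bar x=0$ when $E=0$. Hence $r(W,A_0)\ge c/\sqrt n$ and $r(J,A_0)\ge c/n$. Since $\|W\|=\sqrt{n/2}$ and $\|J\|=\sqrt{n-1}$, the lower bounds follow. The upper bounds are Theorem 4.3 and Example 3.4. ∎

The upper bounds limit the continuation of a given minimizer under complex perturbations. They do not exclude single-block minimizers for individual perturbations beyond the radius, and they do not address purely real perturbations. If perturbations and $D$ are both measured in the spectral norm, our estimates place the best relative radius between constant multiples of $1/n$ and $1/\sqrt n$; we have not determined its order.
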